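# An Integral Test for CRRA Utility Maximization under Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno-Bromberg, Pirvu and Réveillac solved the power utility problem under dynamic risk constraints when the market price of risk is bounded. We determine how far this hypothesis can be weakened to a moment condition on the mean–variance tradeoff $A_T$. Consider the utility $x^p/p$ with $p>0$, a VaR or TVaR limit at tail level at most $1/2$, and a positive nonincreasing weight $w$. The condition $\mathbb E[e^{\gamma A_T}w(A_T)]<\infty$ makes the value finite in every Brownian market if and only if $\int_1^\infty w(t)^{-\eta}t^{-3/2}dt<\infty$. Here $\gamma=p/(2(1-\sqrt p)^2)$ and $\eta=1/\sqrt p$ for $p<1/4$, while $\gamma=8p^2$ and $\eta=1$ for $p\ge1/4$. When the integral converges, the moment condition also yields an optimal strategy, described by a quadratic BSDE. When it diverges, we construct an arbitrage-free market in which a strategy with nonpositive measured risk has infinite expected utility. We find the critical rate $\gamma$ for every distortion risk measure that is finite on lognormal positions, and extend the test under a growth condition on the distortion.

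**JEL classification:** G11

**Mathematics Subject Classification:** 91G10, 60H30, 60G44

**Keywords:** BSDE, CRRA preferences, distortion risk measures, dynamic risk constraints, exponential moments, integral test.

## 1. Introduction

We study a trader with power utility whose position must pass a risk test at every instant. Prices are Itô processes, and the market price of risk $\theta$ may be unbounded.

In such markets an unconstrained trader can have infinite expected utility [KO]. A Value-at-Risk (VaR) or Tail-Value-at-Risk (TVaR) limit confines the position to a compact set at each instant, so one may hope that it removes this problem. We measure how much it helps, in terms of the integrability required of $A_T=\int_0^T|\theta_t|^2dt$.

**Existing Research:** Continuously re-evaluated risk limits were introduced in [CHI], and [PZ] treats growth-rate maximization under them with random coefficients. For limits on currency losses, [ABT] shows that their effectiveness depends on the Sharpe ratio. Our starting point is [MPR], which uses the BSDE method of [HIM, Mo] to prove existence of an optimal strategy and a three-fund theorem. Assumption 2.3 of [MPR] requires $\mathbb E e^{A_T}<\infty$, together with a uniform bound that serves to control $\theta$.

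For unbounded $\theta$, the BSDE theory of [MW] covers constrained power utility when $A_T$ has exponential moments of all orders. Without constraints, [FMW, Theorem 6.5] finds the best order of conditional exponential moments that ensures a bounded BSDE solution. In our notation that order is $p/(2(1-\sqrt p)^2)$, so this constant is not new. Refinements of Novikov's condition at its critical rate are also known; see [Ru] and its references. They concern the martingale property of a stochastic exponential, rather than finiteness of utility.

**Our Contribution:** We find the critical exponential rate under risk constraints, and characterize the monotone corrections that are allowed at that rate (Theorem 2.3). For example, take a VaR or TVaR limit at tail level at most $1/2$, and let $\beta\geq0$. The condition $\mathbb E[e^{\gamma A_T}(1+A_T)^{-\beta}]<\infty$ ensures a finite value in every market exactly in the following cases.

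| Trader | Critical rate $\gamma$ | Allowed correction |
|---|---|---|
| no limit, $0<p<1$ | $p/(2(1-\sqrt p)^2)$ | $\beta<\sqrt p/2$ |
| VaR or TVaR, $0<p<1/4$ | $p/(2(1-\sqrt p)^2)$ | $\beta<\sqrt p/2$ |
| VaR or TVaR, $p\ge1/4$ | $8p^2$ | $\beta<1/2$ |

For $p<1/4$ the limit gives no improvement, however tight it is. At $p=1/4$ it leaves the rate unchanged and doubles the allowed correction. For $p>1/4$ it lowers the rate, which stays finite even for risk-neutral and risk-seeking traders. In particular, for these limits the assumption $\mathbb E e^{A_T}<\infty$ of [MPR] suffices by itself exactly when $p\le1/\sqrt8$. For a general distortion, the rate depends on the risk measure only through the weight it gives to extreme *gains*.

The proofs use several classical devices: Hölder factorizations and hitting-time examples as in [Ka], a deterministic time change as in [FMW], and the opportunity process as in [EK, Nu]. The integral test comes from two further steps. The first is a self-improving estimate based on the weak-type inequality for the square function [Bu]. The second is a two-stage stopping rule, combined with strategies that exploit it without breaching the limit.

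Section 2 sets up the model and states the main theorem. Section 3 proves sufficiency, and Section 4 constructs the counterexamples. Section 5 draws consequences and Section 6 concludes. Elementary facts about the constraint sets are proved in the appendix.

## 2. Model Description and Problem Formulation

### 2.1. The financial market

Fix $T>0$ and an interest rate $r\ge0$. A *market* consists of an $m$-dimensional Brownian motion $W$ with its augmented filtration $(\mathcal F_t)$, a bond $e^{rt}$, and $n\le m$ stocks with
$$dS_i/S_i=(r+\mu_i)\,dt+\sum_j\sigma_{ij}\,dW_j .$$
The coefficients are predictable, $\int_0^T(|\mu|+|\sigma|^2)dt<\infty$, and $\sigma$ has independent rows. Put
$$\theta=\sigma'(\sigma\sigma')^{-1}\mu,\qquad A_t=\int_0^t|\theta_s|^2ds,$$
and assume $A_T<\infty$ a.s. Let $H_t\subset\mathbb R^m$ be the range of $\sigma_t'$.

We write $\mathcal E(u\cdot W)$ for the stochastic exponential of $\int u\,dW$, and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive finite constants that may change from line to line.

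### 2.2. Trading strategies and wealth

A vector $\zeta$ of wealth proportions is represented by $\pi=\sigma'\zeta\in H_t$. Discounted wealth, started at one, is
$$X_t^\pi=\exp\Big(\int_0^t\pi\,dW+\int_0^t\big(\pi\cdot\theta-\tfrac12|\pi|^2\big)ds\Big).$$

### 2.3. The risk constraints

As in [MPR], risk is measured over a window $\tau>0$, with the position and the coefficients frozen. The $u$-quantile of the projected relative loss is
$$1-\exp\Big(\big(r+\pi\cdot\theta-\tfrac12|\pi|^2\big)\tau-\sqrt\tau\,|\pi|\,\Phi^{-1}(u)\Big).$$
A *distortion* $D$ is the distribution function of a probability measure on $(0,1)$. The measured risk is the integral of this quantile against $dD$. We assume throughout that it is finite, that is,
$$M(s):=\int e^{-s\Phi^{-1}(u)}\,dD(u)<\infty\qquad(s\ge0).$$

A *limit* is a predictable process $K$ with values in $[0,\bar K]$, for a constant $\bar K<1$. The positions whose risk is at most $K_t$ form the set
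$$\mathcal C_t=\{\pi\in H_t:\ \ell(|\pi|)\le\pi\cdot\theta_t+k_t\},\qquad \ell(y)=\tfrac12y^2-\tfrac1\tau\log M(\sqrt\tau\,y). \tag{2.1}$$
Here $k_t=r-\tau^{-1}\log(1-K_t)$ is bounded and nonnegative. The set $\mathcal C_t$ is closed and contains $0$.

**Definition 2.1.** Set
$$\kappa=\min\Big\{1,\ \limsup_{s\to\infty}\frac{2\log M(s)}{s^2}\Big\},\qquad b=\frac2{1-\kappa}\in[2,\infty],\qquad p_D=\frac{(1+\kappa)^2}4 .$$
We have $\kappa\ge0$ because $M(s)\ge ce^{-Cs}$. A distortion with $\kappa<1$ is *regular* if $M(s)\le Ce^{\kappa s^2/2}$ for all $s\ge0$.

When $|\theta|$ is large, $b$ is roughly the largest multiple of the growth-optimal position $\theta$ that the limit permits (Lemmas A.1 and A.2).

**Example 2.2.**

1. For $\mathrm{VaR}_\alpha$, $dD$ is the point mass at $1-\alpha$. For $\mathrm{TVaR}_\alpha$, it is uniform on $(1-\alpha,1)$. In both cases $M(s)\le e^{s\Phi^{-1}(\alpha)}$. Thus $\kappa=0$, $b=2$ and $p_D=1/4$, and $D$ is regular if $\alpha\le1/2$.
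2. The distortion $D(u)=u^j$, with $j\ge2$ an integer, gives the expected worst of $j$ independent losses. Here $M(s)=\mathbb Ee^{s\min_iG_i}$ for independent standard normals $G_1,\dots,G_j$. Hence $e^{s^2/j}\Phi(-s/j)^j\le M(s)\le e^{s^2/(2j)}$, so $\kappa=1/j$ and $D$ is regular.
3. The Wang transform $D(u)=\Phi(\Phi^{-1}(u)-a)$, with $a>0$, has $M(s)=e^{s^2/2-as}$ and $\kappa=1$. Its constraint set is unbounded when $|\theta_t|>a/\sqrt\tau$. The compactness asserted after Proposition 4.1 of [MPR] therefore needs a restriction on $D$, and we do not use it.

### 2.4. The optimization problem

Let $\mathcal A$ be the set of predictable $\pi$ with $\pi_t\in\mathcal C_t$ and $\mathbb E\int_0^T|\pi|^2dt<\infty$. Up to a positive factor, the maximal expected utility for $x^p/p$ is
$$v(p)=\sup_{\pi\in\mathcal A}\mathbb E(X_T^\pi)^p .$$

Let $p>0$, with $p<1$ if $\kappa=1$. We call $p<p_D$ the *slack case* and $p\ge p_D$ the *binding case*. Define $\eta,\nu,\delta$ by
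$$
\begin{array}{llll}
\text{slack:}&\eta=\dfrac1{\sqrt p},&\nu=\dfrac{\sqrt p}{1-\sqrt p},&\delta=1-\sqrt p,\\[3mm]
\text{binding:}&\eta=\sqrt{1-\kappa/p},\quad&\nu=pb(1+\eta),\quad&\delta=\dfrac\eta{1+\eta},
\end{array}
$$
and put $\gamma=\nu^2/2$.

In the slack case $1-p-\delta=\sqrt p-p>0$ and $1+\nu<b$. Substitution gives
$$(1-p-\delta)\nu=p,\quad(1-p-\delta)\eta=\delta,\quad \tfrac p2(1+\nu)^2=\gamma,\quad \nu-p(1+\nu)=\delta\nu. \tag{2.2}$$
In the binding case,
$$(1-\delta)\nu=pb,\quad(1-\delta)\eta=\delta,\quad pb(1+\nu)-\tfrac12pb^2=\gamma,\quad\nu\ge b-1. \tag{2.3}$$
For the last inequality, note that $\nu$ increases with $p$ and that both formulas give $\nu=b-1$ at $p=p_D$. Thus $\gamma$ is continuous at $p_D$, whereas $\eta$ drops there by exactly one.

**Theorem 2.3.** *Fix $D$, $\tau$ and $p>0$, with $p<1$ if $\kappa=1$. Let $w:[0,\infty)\to(0,1]$ be nonincreasing, and consider the conditions*
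$$\mathbb E\big[e^{\gamma A_T}w(A_T)\big]<\infty, \tag{2.4}$$
$$\int_1^\infty\frac{dt}{w(t)^\eta\,t^{3/2}}<\infty. \tag{2.5}$$

*(a) Suppose (2.5) holds. In the binding case, suppose also that $D$ is regular. Then in every market satisfying (2.4), and for every limit, $v(p)$ is finite and attained.*

*(b) Suppose (2.5) fails. Then there is a one-stock market with $\sigma=1$ that satisfies (2.4) and has an equivalent martingale measure, and in it a strategy with $\mathbb E(X_T^\pi)^p=\infty$. This strategy is admissible for $K\equiv0$, and hence for every limit.*

## 3. Analysis

This section proves part (a). The integral test enters through the following lemma.

**Lemma 3.1.** *Assume (2.4) and (2.5), and fix $c_0\ge0$. Then*
$$\sup_u\ \mathbb E\big[\mathcal E(u\cdot W)_T\,w(A_T)^{-\eta}\big]<\infty,$$
*where $u$ ranges over the predictable processes with $|u|^2\le\nu^2|\theta|^2+c_0$.*

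*Proof.* We first smooth the weight. Let
$$\psi(t)=\int_0^\infty w(t+s)^{-\eta}\,\gamma\eta\, e^{-\gamma\eta s}\,ds\ \ge\ w(t)^{-\eta}\ \ge\ 1 .$$
Since $1+t+s\le(1+t)(1+s)$, condition (2.5) and Fubini's theorem give $\int_0^\infty\psi(t)(1+t)^{-3/2}dt<\infty$. The function $\psi$ is finite, continuous and nondecreasing, and $e^{-\gamma\eta t}\psi(t)$ is decreasing. Hence $e^{\gamma t}\psi(t)^{-1/\eta}$ is increasing. For every stopping time $\rho\le T$ it follows that
$$\mathbb E\big[e^{\gamma A_\rho}\psi(A_\rho)^{-1/\eta}\big]\le\mathbb E\big[e^{\gamma A_T}w(A_T)\big]. \tag{3.1}$$

Take $\rho=\inf\{t:A_t\ge j\}\wedge T$ and define the probability $d\mathbb Q=\mathcal E(u\cdot W)_\rho\,d\mathbb P$. The process $N_t=\int_0^{t\wedge\rho}u\,(dW-u\,ds)$ is a $\mathbb Q$-martingale with bounded quadratic variation. We shall bound the finite number $J=\mathbb E^{\mathbb Q}\psi(A_\rho)$ independently of $j$ and $u$. Put
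$$R=\gamma A_\rho+\tfrac12c_0T-\tfrac12\langle N\rangle_\rho,\qquad V=R-N_\rho=\gamma A_\rho+\tfrac12c_0T-\log\mathcal E(u\cdot W)_\rho .$$
The bound on $u$ gives $R\ge0$. Also,
$$V^+\le e^V\psi(A_\rho)^{-1/\eta}+\eta^{-1}\log\psi(A_\rho).$$
By (3.1) and Jensen's inequality,
$$q:=\mathbb E^{\mathbb Q}V^+\le C+\eta^{-1}\log J. \tag{3.2}$$
Since $N_\rho$ is centered and $N_\rho^-\le V^+$, we have $\mathbb E^{\mathbb Q}R\le q$ and $\mathbb E^{\mathbb Q}|N_\rho|\le2q$.

We now use the weak-type inequality
$$\mathbb Q(\langle N\rangle_\rho>a^2)\le 2\,\mathbb E^{\mathbb Q}|N_\rho|/a\qquad(a>0).$$
To verify it, stop $N$ when $|N|$ reaches $a$. This happens with probability at most $\mathbb E^{\mathbb Q}|N_\rho|/a$, and the stopped quadratic variation has mean at most $a\,\mathbb E^{\mathbb Q}|N_\rho|$.

If $A_\rho>t$, then $\langle N\rangle_\rho>\gamma t$ or $R>\gamma t/2$. Therefore
$$\mathbb Q(A_\rho>t)\le\frac{4q}{\sqrt{\gamma t}}+\frac{2q}{\gamma t}\le\frac{Cq}{\sqrt t}\qquad(t\ge1).$$
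The integral $\int_1^\infty t^{-1/2}d\psi(t)$ is at most $\frac12\int_1^\infty\psi(t)t^{-3/2}dt<\infty$. With (3.2) we obtain
$$J\le\psi(1)+Cq\int_1^\infty t^{-1/2}d\psi(t)\le C(1+\log J).$$
This bounds $J$ uniformly. Let $j\to\infty$ and apply Fatou's lemma under $\mathbb P$. $\square$

**Proposition 3.2.** *Under the hypotheses of Theorem 2.3(a), put $\Xi=e^{\gamma A_T}w(A_T)$. There is a constant $C$ such that*
$$\mathbb E\big[(X_T^\pi)^p\mathbf 1_F\big]\le C\,\big(\mathbb E[\Xi\mathbf 1_F]\big)^\delta\qquad(\pi\in\mathcal A,\ F\in\mathcal F_T).$$
*In particular, $\{(X_T^\pi)^p:\pi\in\mathcal A\}$ is uniformly integrable.*

*Proof. Slack case.* We have
$$X_T^\pi=\mathcal E((\pi-\theta)\cdot W)_T\,\exp\Big(\int_0^T\theta\,dW+\tfrac12A_T\Big).$$
By (2.2) and the identity $(2\delta+p-1)\gamma=p/2$,
$$(X_T^\pi)^p=\Xi^\delta\ \mathcal E((\pi-\theta)\cdot W)_T^{\,p}\ \Big(\mathcal E(\nu\theta\cdot W)_T\,w(A_T)^{-\eta}\Big)^{1-p-\delta}.$$
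Apply Hölder's inequality. The first stochastic exponential has mean at most one, and Lemma 3.1 with $u=\nu\theta$ controls the last factor. The constraint has not been used in this case.

*Binding case.* Lemma A.1 gives $|\pi|^2\le b^2|\theta|^2+C$. Thus $u=\nu\pi/b$ satisfies the hypothesis of Lemma 3.1, with $c_0$ independent of $\pi$. Since $(1-\delta)u=p\pi$,
$$(X_T^\pi)^p=\mathcal E(u\cdot W)_T^{1-\delta}\,\exp\int_0^T\Big(p\,\pi\cdot\theta+\frac p{2b}(\nu-b)|\pi|^2\Big)dt .$$
Use $\pi\cdot\theta\le\frac b2|\theta|^2+\frac1{2b}|\pi|^2$ and then (2.3). The integrand is at most
$$\frac{pb}2|\theta|^2+\frac p{2b}(\nu-b+1)|\pi|^2\le\frac{pb}2(\nu-b+2)|\theta|^2+C=\delta\gamma|\theta|^2+C.$$
Consequently
$$(X_T^\pi)^p\le C\,\Xi^\delta\Big(\mathcal E(u\cdot W)_T\,w(A_T)^{-\eta}\Big)^{1-\delta}.$$
Hölder's inequality and Lemma 3.1 finish the proof. $\square$

Uniform integrability now takes the place of the BMO estimates in [MPR]. Define
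$$g_t(\pi,z)=p\,\pi\cdot(\theta_t+z)-\tfrac12p(1-p)|\pi|^2,\qquad G_t(z)=\sup_{\pi\in\mathcal C_t}g_t(\pi,z)\ \ge0 .$$

**Theorem 3.3.** *Under the hypotheses of Theorem 2.3(a), the BSDE*
$$Y_t=\int_t^T\Big(G_s(Z_s)+\tfrac12|Z_s|^2\Big)ds-\int_t^TZ_s\,dW_s \tag{3.3}$$
*has a solution with $Y\ge0$, $\mathbb E\int_0^T|Z|^2dt<\infty$ and $v(p)=e^{Y_0}$. There is an optimal $\pi^*\in\mathcal A$ that maximizes $g_t(\cdot,Z_t)$ over $\mathcal C_t$.*

*If moreover $p<1$ and $\ell$ is convex and nondecreasing, then the optimal proportions have the three-fund form*
$$\zeta^*=\beta_1(\sigma\sigma')^{-1}\mu+\beta_2(\sigma\sigma')^{-1}\sigma Z$$
*for scalar processes $\beta_1,\beta_2$. This condition on $\ell$ holds for $\mathrm{VaR}_\alpha$ and $\mathrm{TVaR}_\alpha$ with $\alpha\le1/2$.*

*Proof. Step 1: the opportunity process.* Let
$$L_t=\operatorname*{ess\,sup}_{\pi\in\mathcal A}\ \mathbb E\big[(X_T^\pi/X_t^\pi)^p\,\big|\,\mathcal F_t\big].$$
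Then $L\ge1$, $L_T=1$ and $L_0=v(p)<\infty$. The class $\mathcal A$ is stable under switching strategies at time $t$ on an $\mathcal F_t$-event. The family above is therefore directed upward, and $(X^\pi)^pL$ is a supermartingale for each $\pi\in\mathcal A$. Taking $\pi=0$ gives $L_{t+}\le L_t$. The reverse inequality follows by letting $s\downarrow t$ in $L_s\ge\mathbb E[(X_T^\pi/X_s^\pi)^p|\mathcal F_s]$. So we may take $L$ càdlàg.

By Proposition 3.2 and the de la Vallée Poussin criterion, there is a nonnegative, increasing, convex, superlinear function $\Lambda$ with $\sup_\pi\mathbb E\Lambda((X_T^\pi)^p)\le C$. Let $\rho$ be a stopping time with finitely many values. Then $(X_\rho^\pi)^pL_\rho$ is an increasing limit of variables $\mathbb E[(X_T^{\pi_j})^p|\mathcal F_\rho]$ with $\pi_j\in\mathcal A$. Jensen's inequality gives $\mathbb E\Lambda((X_\rho^\pi)^pL_\rho)\le C$. Right-continuity and Fatou's lemma extend this bound to all stopping times. Thus $(X^\pi)^pL$ is of class (D).

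*Step 2: a lower bound on the compensator.* The Doob–Meyer decomposition and martingale representation give $dL=L_-(Z\,dW-d\Gamma)$, with $\Gamma$ predictable and nondecreasing and $\Gamma_0=0$. By Itô's formula,
$$d\big((X^\pi)^pL\big)=(X^\pi)^pL_-\big((p\pi+Z)\,dW+g(\pi,Z)\,dt-d\Gamma\big). \tag{3.4}$$
Write $\Delta(\pi)=G(Z)-g(\pi,Z)$. For $\pi\in\mathcal C_t$ we have $\Delta(\pi)\geq0$ and
$$|\pi|^2\le C_1\big(1+|\theta|^2+|Z|^2+\Delta(\pi)\big) \tag{3.5}$$
with a constant $C_1$. For $p<1$ this follows from $\Delta\ge-g$. For $p\ge1$ we are in the binding case, and it follows from Lemma A.1.

The supremum defining $G$ is attained, by coercivity if $p<1$ and by compactness if $p\ge1$. The objective and the constraints are Carathéodory functions. Hence $G(Z)$ is predictable and there is a predictable maximizer $\pi^*$ [RW, Theorems 14.36 and 14.37]. By (3.5), $\pi^*\mathbf 1_{[0,\rho]}\in\mathcal A$ along a localizing sequence of stopping times $\rho$. The supermartingale property and (3.4) then show that
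$$R:=\Gamma-\int_0^\cdot G(Z)\,dt$$
is nondecreasing.

*Step 3: $R=0$.* Let $(\pi_j)$ be a maximizing sequence, with wealth processes $X^j$. By (3.4) and $L\ge1$,
$$\mathbb E\int_0^T(X^j)^p\big(\Delta(\pi_j)\,dt+dR\big)\le v(p)-\mathbb E(X_T^j)^p\longrightarrow0 .$$
Fix $a>0$ and let $\rho_j=\inf\{t:X_t^j\le e^{-a}\}\wedge T$. Then $R_{\rho_j}$ and $\int_0^{\rho_j}\Delta(\pi_j)dt$ tend to zero in $L^1$. Put
$$\Upsilon=A_T+C_1\Big(1+T+A_T+\int_0^T|Z|^2dt\Big)<\infty .$$

Suppose that $\int_0^{\rho_j}\Delta(\pi_j)dt\le1$ and $\Upsilon\le a/2$. Then (3.5) gives $A_T+\int_0^{\rho_j}|\pi_j|^2dt\le a/2$. If also $\rho_j<T$, the integral $\int\pi_j\,dW$ must reach $-a/2$ while its quadratic variation is at most $a/2$. By Doob's inequality, this has probability at most $2/a$. Therefore
$$\limsup_j\mathbb P(\rho_j<T)\le\mathbb P(\Upsilon>a/2)+2/a.$$
Since $R_T=R_{\rho_j}$ on $\{\rho_j=T\}$, the right side also bounds $\mathbb P(R_T>0)$. Letting $a\to\infty$ gives $R=0$.

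*Step 4: conclusion.* Now $L$ is continuous and $Y=\log L$ solves (3.3). Since $Y\ge0$ and $G\ge0$, localization gives $\mathbb E\int_0^T|Z|^2dt\le2Y_0$. Monotonicity of $w$ and (2.5) imply $w(t)^{-\eta}\le C(1+\sqrt t)$, so (2.4) gives $\mathbb EA_T<\infty$. By (3.5), $\pi^*\in\mathcal A$. The process $(X^{\pi^*})^pL$ is a local martingale of class (D). Hence $\mathbb E(X_T^{\pi^*})^p=v(p)$.

Finally, suppose that $p<1$ and that $\ell$ is convex and nondecreasing. Then $\mathcal C_t$ is convex and the maximizer is unique. Consider the span of $\theta_t$ and the projection of $Z_t$ onto $H_t$. The orthogonal reflection of $H_t$ in this span preserves both $\mathcal C_t$ and $g_t(\cdot,Z_t)$, so it fixes $\pi_t^*$. Thus $\pi_t^*$ lies in the span, which is the three-fund form. For VaR and TVaR, see Lemma A.3. $\square$

## 4. A Market with Infinite Expected Utility

This section proves Theorem 2.3(b). Put $\psi=w^{-\eta}$, so that $\int_1^\infty\psi(t)t^{-3/2}dt=\infty$.

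We may replace $\psi(t)$ by $\min\{\psi(t),1+\sqrt t\}$. This increases $w$, and so strengthens (2.4). It also preserves divergence. Indeed, either the two functions agree eventually, or $\psi(t)>1+\sqrt t$ for arbitrarily large $t$, and beyond each such $t$ the new integral is at least $2$. After this replacement, (2.4) implies $\mathbb EA_T<\infty$.

### 4.1. The market

Let $m=n=1$ and $\sigma=1$. We shall choose numbers $\vartheta_j>0$, $j\ge0$, with $t_\infty:=\sum_j\vartheta_j^{-2}<T$. Put $t_j=\sum_{i<j}\vartheta_i^{-2}$, and let $\vartheta(t)=\vartheta_j$ on $(t_j,t_{j+1}]$. The clock $a(t)=\int_0^t\vartheta^2ds$ maps $[0,t_\infty)$ onto $[0,\infty)$, with $a(t_j)=j$. The formula $B_{a(t)}=\int_0^t\vartheta\,dW$ defines a Brownian motion $B$. Set
$$x_a=1+B_a-\nu a,\qquad h=\inf\{a:x_a=0\}.$$

On the path space of $x$, let $\mathbb Q$ be the law of standard Brownian motion started at $1$. The Brownian passage time to a level at distance $y$ has density
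$$y\,t^{-3/2}\,\Phi'(y/\sqrt t). \tag{4.1}$$
Hence $\mathbb E^{\mathbb Q}\psi(h)=\infty$. For $i\ge1$, choose $n_i$ with $I_i:=\mathbb E^{\mathbb Q}[\psi(h)\wedge n_i]\ge2^{i^2}$, and define
$$f=1+\sum_{i\ge1}2^{-i}\,\frac{\psi\wedge n_i}{I_i}.$$
This function is nondecreasing, with $1\le f\le1+\psi$ and $\mathbb E^{\mathbb Q}f(h)=2$. Moreover,
$$\mathbb E^{\mathbb Q}\big[f(h)^s\psi(h)^{1-s}\big]=\infty\qquad\text{for every }s\in(0,1), \tag{4.2}$$
because this expectation is at least $2^{-is}I_i^{1-s}$ for each $i$.

The stopping rule waits until $h$, and then waits for a further fall whose size depends on $h$:
$$S=\inf\Big\{a\ge h:\ x_a=-\frac1\nu\log\frac{f(h)}{w(h)}\Big\}.$$
Define $\theta_t=\mu_t=\vartheta(t)\mathbf 1_{\{a(t)\le S\}}$ for $t<t_\infty$, and $\theta_t=0$ afterwards. Then $\theta$ is predictable and $A_T=S$.

The time $S$ is finite a.s. whenever $x$ has a constant nonpositive drift. Applying this with drift $-\nu-1$, Girsanov's theorem gives $\mathbb Ee^{-B_S-S/2}=1$. So the market has an equivalent martingale measure. Applying it with drifts $-\nu$ and $0$, we find that on the $\sigma$-field at time $S$,
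$$\frac{d\mathbb P}{d\mathbb Q}=e^{-\nu(x_S-1)-\gamma S},\qquad\text{where }\ e^{-\nu x_S}=\frac{f(h)}{w(h)}. \tag{4.3}$$
Since $w(S)\le w(h)$,
$$\mathbb E\big[e^{\gamma S}w(S)\big]\le e^\nu\,\mathbb E^{\mathbb Q}f(h)=2e^\nu .$$
Thus (2.4) holds for every choice of the $\vartheta_j$.

We use strategies $\pi_t=\lambda_{a(t)}\theta_t$, with $\lambda$ positive, bounded and predictable. They are square integrable because $\mathbb ES<\infty$. By (2.1), they are admissible for every limit provided that
$$\ell(\lambda_a\vartheta_j)\le\lambda_a\vartheta_j^2\qquad(j<a\le j+1). \tag{4.4}$$
Their terminal wealth is given by
$$\log X_T^\pi=\int_0^S\lambda\,dx+\int_0^S\big((1+\nu)\lambda-\tfrac12\lambda^2\big)\,da. \tag{4.5}$$

### 4.2. The binding case

Here the trader approaches the multiple $b$ from below. Let $\varepsilon_a=2^{-j-2}/(1+p)$ on $(j,j+1]$, and put $\lambda_a=b-\varepsilon_a$. By Lemma A.2 we can choose the $\vartheta_j$ so that (4.4) holds and $t_\infty<T$.

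The function $\varepsilon$ is bounded and integrable. By (4.5) and (2.3),
$$(X_T^\pi)^p\ge c\,e^{(1-\delta)\nu x_S+\gamma S}\,\mathcal E(-p\varepsilon\cdot x)_S .$$
Define the probability $d\mathbb Q'=\mathcal E(-p\varepsilon\cdot x)_\infty\,d\mathbb Q$. From (4.3) and $w^{-\delta}=\psi^{1-\delta}$ we get
$$\mathbb E(X_T^\pi)^p\ge c\,\mathbb E^{\mathbb Q'}\big[f(h)^\delta\psi(h)^{1-\delta}\big].$$

Under $\mathbb Q'$, the total downward drift of $x$ is $p\int_0^\infty\varepsilon\,da\le1/2$. So $h$ is at least the passage time of a Brownian motion to a level at distance $1/2$. By (4.1), the density of that time is at least half the $\mathbb Q$-density of $h$. Since $f^\delta\psi^{1-\delta}$ is nondecreasing, (4.2) gives $\mathbb E(X_T^\pi)^p=\infty$.

### 4.3. The slack case

Here the trader holds the multiple $1+\nu<b$, and uses the remaining room to bet that $h$ is large. Lemma A.2 provides $\varepsilon>0$ and numbers $\vartheta_j$, with $t_\infty<T$, such that (4.4) holds whenever $\lambda_a\in[1+\nu,1+\nu+\varepsilon]$.

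For $a\geq0$ and $z>-1/\varepsilon$, let
$$U(a,z)=\mathbb E^{\mathbb Q}f\big(a+(z+1/\varepsilon)^2h\big).$$
This is the mean of $f$ at the time when a Brownian motion, started from $z$ at time $a$, reaches $-1/\varepsilon$. Since $\int_1^\infty f(t)t^{-3/2}dt<\infty$, we may differentiate the density (4.1) under the integral sign. Thus $U$ is finite and smooth, and $U_a+\frac12U_{zz}=0$.

For $s>0$ and $y>0$, the probability $\mathbb Q(y^2h>s)=2\Phi(y/\sqrt s)-1$ is concave and increasing in $y$. Because $f$ is nondecreasing, integration over its level sets shows that $U(a,\cdot)$ is concave and nondecreasing. It is also positive. Therefore
$$0\le\frac{U_z(a,z)}{U(a,z)}\le\frac1{z+1/\varepsilon}\le\varepsilon\qquad(z\ge0).$$

Put $\xi_a=(U_z/U)(a,x_a)\mathbf 1_{\{a\le h\}}$ and $\lambda=1+\nu+\xi$. This strategy is admissible, and Itô's formula gives
$$\mathcal E(\xi\cdot x)_S=\frac{U(h,0)}{U(0,1)}\ge\frac{f(h)}{U(0,1)}.$$
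Equation (4.5) becomes
$$X_T^\pi=\exp\Big((1+\nu)(x_S-1)+\tfrac12(1+\nu)^2S\Big)\,\mathcal E(\xi\cdot x)_S .$$
By (2.2), (4.3) and (4.2),
$$\mathbb E(X_T^\pi)^p\ge c\,\mathbb E^{\mathbb Q}\big[e^{-\delta\nu x_S}f(h)^p\big]=c\,\mathbb E^{\mathbb Q}\big[f(h)^{p+\delta}\psi(h)^{1-p-\delta}\big]=\infty .$$
This completes the proof of Theorem 2.3. $\square$

**Remark 4.1.** Theorem 2.3 also holds for the unconstrained problem, with the slack constants for every $p\in(0,1)$. The slack case of Section 3 applies unchanged with $\mathcal C_t=H_t$. The counterexample for the Wang transform remains a counterexample when the constraint is removed.

## 5. Consequences for Distortion Risk Measures

The critical rate itself requires no regularity. Set $\gamma=\infty$ when $\kappa=1$ and $p\ge1$.

**Corollary 5.1.** *Let $D$ be any distortion with $M$ finite, and let $p>0$. The condition $\mathbb Ee^{aA_T}<\infty$ implies $v(p)<\infty$ in every market if $a>\gamma$. It does not if $0<a<\gamma$.*

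*Proof.* Let $a>\gamma$. In the slack case, apply Theorem 2.3(a) with $w=1$. In the binding case, $M(s)\le Ce^{\kappa's^2/2}$ for each $\kappa'\in(\kappa,1)$. Proposition 3.2 uses no other property of $D$, so it applies with the constants computed from $\kappa'$. The resulting rate tends to $\gamma$ as $\kappa'\downarrow\kappa$.

If $a<\gamma<\infty$, apply Theorem 2.3(b) with $w(t)=e^{-(\gamma-a)t}$. Finally, let $\kappa=1$ and $p\ge1$. Section 4 uses $D$ only through Lemma A.2, so it applies with the constants computed from any $\kappa'<1$. The resulting rate tends to infinity as $\kappa'\uparrow1$. $\square$

**Corollary 5.2.** *Consider a $\mathrm{VaR}_\alpha$ or $\mathrm{TVaR}_\alpha$ limit with $\alpha\le1/2$, and let $p>0$.*

1. *For $\beta\ge0$, the condition $\mathbb E[e^{\gamma A_T}(1+A_T)^{-\beta}]<\infty$ ensures $v(p)<\infty$ in every market if and only if $\beta<\sqrt p/2$ when $p<1/4$, and $\beta<1/2$ when $p\ge1/4$.*
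2. *The condition $\mathbb Ee^{A_T}<\infty$ does so if and only if $p\le1/\sqrt8$.*
3. *Novikov's condition $\mathbb Ee^{A_T/2}<\infty$ does so if and only if $p\le1/4$.*

*Proof.* For $w(t)=(1+t)^{-\beta}$, condition (2.5) reads $\beta\eta<1/2$. This proves the first claim. Its case $\beta=0$ and Corollary 5.1 show that $\mathbb Ee^{aA_T}<\infty$ suffices exactly when $a\ge\gamma$. The rate $\gamma$ increases with $p$ and equals $8p^2$ for $p\ge1/4$. $\square$

These worst-case thresholds do not involve $\alpha$, $\tau$ or $K$. A similar independence holds in each individual market.

**Proposition 5.3.** *In any fixed market, the number $\sup(\{0\}\cup\{p>0:v(p)<\infty\})$ is the same for all $\mathrm{VaR}_\alpha$ and $\mathrm{TVaR}_\alpha$ constraints, whatever the level $\alpha\in(0,1)$, the window $\tau$ and the limit $K$.*

*Proof.* Take two such constraints, and a constant $R$ for which Lemma A.3 holds for both. Let $\pi$ be admissible for the first. Where $|\theta|\ge R$, let $\tilde\pi$ be the projection of $\pi$ onto the ball with center $\theta$ and radius $|\theta|-R$. Elsewhere let $\tilde\pi=0$. Then $|\pi-\tilde\pi|\le3R$, and $\tilde\pi$ is admissible for the second constraint.

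The drift of log-wealth is $\frac12(|\theta|^2-|\pi-\theta|^2)$. It falls by at most $R^2/2$ when $\pi$ is replaced by $\tilde\pi$. Hence
$$X_T^\pi\le X_T^{\tilde\pi}\exp\Big(\tfrac12R^2T+\int_0^T(\pi-\tilde\pi)\,dW\Big).$$
Each moment of the last factor is bounded uniformly in $\pi$. By Hölder's inequality, a finite value at some power under the second constraint gives a finite value at every smaller positive power under the first. Now exchange the two constraints. $\square$

## 6. Conclusions

For VaR and TVaR at tail level at most $1/2$, the boundedness assumption of [MPR] can be replaced by the moment condition (2.4), with a nonincreasing weight, exactly when the test (2.5) holds. Existence and the BSDE description survive up to this boundary, and so does three-fund separation when $p<1$. Beyond the boundary, even a zero risk limit can leave infinite expected utility. The threshold is governed by the fact that, at large Sharpe ratios, these limits permit about twice the growth-optimal position.

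The same test holds for every regular distortion, and in the slack case for every distortion with $M$ finite. For irregular distortions in the binding case we have obtained the critical rate and the necessity of the test, but not its sufficiency. Limits computed under a risk-neutral measure, such as limited expected loss, are not covered.

## Appendix A. Properties of the constraint sets

A quadratic bound of the following kind is among the standing assumptions of [PZ]. Here its exact coefficient matters.

**Lemma A.1.** *If $\kappa<1$ and $M(s)\le Ce^{\kappa s^2/2}$, then $|\pi|^2\le b^2|\theta_t|^2+C$ for all $\pi\in\mathcal C_t$.*

*Proof.* We have $\ell(y)\ge y^2/b-C$. Hence
$$|\pi|^2\le b\,\pi\cdot\theta_t+C\le\tfrac12|\pi|^2+\tfrac12b^2|\theta_t|^2+C.\qquad\square$$

**Lemma A.2.** *For every $\lambda\in(0,b)$ there is $\varepsilon>0$ for which there are arbitrarily large $\vartheta$ with*
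$$\ell(\lambda'\vartheta)\le\lambda'\vartheta^2\qquad\text{for all }\lambda'\in[\lambda,\lambda+\varepsilon].$$

*Proof.* If $\kappa=0$, then $\ell(y)/y^2\to1/2$, and any positive $\varepsilon<2-\lambda$ works.

Otherwise choose $\kappa'\in(0,\kappa)$ with $\lambda(1-\kappa')<2$. There are arbitrarily large $\vartheta$ such that
$$\log M(\sqrt\tau\lambda\vartheta)\ge\tfrac12\kappa'\tau\lambda^2\vartheta^2>0.$$
The function $\log M$ is convex and vanishes at $0$, so it increases beyond any such point. For $\lambda'\ge\lambda$ this gives
$$\ell(\lambda'\vartheta)\le\tfrac12(\lambda'^2-\kappa'\lambda^2)\vartheta^2 .$$
The inequality $\frac12(\lambda'^2-\kappa'\lambda^2)<\lambda'$ holds at $\lambda'=\lambda$. It therefore holds on an interval $[\lambda,\lambda+\varepsilon]$ that does not depend on $\vartheta$. $\square$

**Lemma A.3.** *For $\mathrm{VaR}_\alpha$ and $\mathrm{TVaR}_\alpha$ with $\alpha\in(0,1)$, there is a constant $R$ such that*
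$$\{\pi\in H_t:|\pi-\theta_t|\le|\theta_t|-R\}\subset\mathcal C_t\subset\{\pi\in H_t:|\pi-\theta_t|\le|\theta_t|+R\}.$$
*If $\alpha\le1/2$, then $\ell$ is convex and nondecreasing.*

*Proof.* In both cases $|\log M(s)|\le C(1+s)$. Write $d=|\pi-\theta_t|$. The constraint (2.1) reads $d^2-|\theta_t|^2\le e$, where
$$e=2k_t+\tfrac2\tau\log M(\sqrt\tau|\pi|),\qquad |e|\le C_2(1+d+|\theta_t|)$$
for a constant $C_2$. Take $R=\max\{1,2C_2\}$. If $|d-|\theta_t||\ge R$, then $d+|\theta_t|\ge1$, so $|e|\le R(d+|\theta_t|)$. Both inclusions follow by factoring $d^2-|\theta_t|^2$.

With $z=\Phi^{-1}(\alpha)$, the two functions $\ell$ are
$$\ell_{\mathrm{VaR}}(y)=\frac{y^2}2-\frac{zy}{\sqrt\tau},\qquad \ell_{\mathrm{TVaR}}(y)=-\frac1\tau\log\frac{\Phi(z-\sqrt\tau y)}\alpha .$$
The last claim follows from $z\le0$ and the log-concavity of $\Phi$. $\square$
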